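# A sharp sample complexity analysis of vanilla policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Gower and Lazaric (2022) showed that vanilla policy gradient (PG) finds an $\epsilon$-optimal policy with $\widetilde O(\epsilon^{-3})$ trajectories under relaxed weak gradient domination. Faster rates have since been obtained by changing the algorithm. We show that the unchanged algorithm, with one trajectory per step and a constant step size, needs only $\widetilde O(\epsilon^{-2})$ trajectories for Lipschitz and smooth policies and for Gaussian policies. Suboptimality is measured here against the optimal value of the MDP. The reason is that the curvature of the expected return vanishes with the suboptimality gap. More generally, if the score has $2p$ moments and the log-policy Hessian has $p$ moments, the complexity of vanilla PG is $\Theta(\epsilon^{-2-1/p})$. The lower bound holds for all step sizes and batch sizes. For softmax policies with a log barrier we assume no gradient domination and obtain $\widetilde O(\epsilon^{-2})$ for the last iterate. With a doubling schedule, the regret improves from $\widetilde O(T^{5/6})$ to $\widetilde O(\sqrt T)$.

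## 1 Introduction

Vanilla PG is stochastic gradient ascent on the expected return with the REINFORCE (Williams, 1992) or GPOMDP (Baxter and Bartlett, 2001) estimator. Yuan et al. (2022) analysed it using a uniform smoothness constant and a second-moment condition called ABC. They obtained $\widetilde O(\epsilon^{-3})$ for global optimality under relaxed weak gradient domination (WGD), and $\widetilde O(\epsilon^{-6})$ for the average regret of softmax policies with a log barrier.

The rate $\widetilde O(\epsilon^{-2})$ was later reached with Hessian corrections (Fatkhullin et al., 2023), natural gradients (Mondal and Aggarwal, 2024) and importance-weighted variance reduction (Cesani et al., 2026). For vanilla PG, the best bound we know of is still $\widetilde O(\epsilon^{-3})$. That rate is unimprovable for general smooth gradient-dominated objectives with bounded gradient noise (Masiha et al., 2026).

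Our first contribution is to show that the expected return escapes this barrier. Its Hessian is bounded by a power of the suboptimality gap, and the power tends to one as more moments of the score are available. This gives vanilla PG a high-probability, last-iterate complexity of $\widetilde O(\epsilon^{-2})$. We need WGD only on a level set. This matters because WGD on all of $\mathbb R^d$ makes the problem trivial (Proposition 3.5).

Our second contribution is a matching lower bound for vanilla PG. It shows that neither the higher moments nor the choice of benchmark can be dispensed with.

Our third contribution is the rate $\widetilde O(\epsilon^{-2})$ for softmax with a log barrier, on every finite MDP whose initial distribution has full support.

**Table 1.** Trajectories used by vanilla PG, omitting logarithms. The benchmark is the optimal value of the MDP, and $h=1/(1-\gamma)$. The earlier bounds are from Yuan et al. (2022); the last one is also in Zhang et al. (2021).

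| Setting | Guarantee | Earlier | This paper |
|---|---|---|---|
| $p$-LS + WGD | global optimum | $\epsilon^{-3}$ | $\Theta(\epsilon^{-2-1/p})$, Cor. 4.4 and Thm. 4.5 |
| LS or Gaussian, + WGD | global optimum | $h^5\epsilon^{-3}$ | $h^4\epsilon^{-2}$, Cor. 4.4 |
| LS + Fisher-non-degenerate + compatible | global optimum | $h^5\epsilon^{-3}$ | $h^4\epsilon^{-2}$, Cor. 4.8 |
| Softmax + log barrier | global optimum | $\epsilon^{-4}$ | $\epsilon^{-2}$, Thm. 4.6 |
| Softmax + log barrier | average regret | $\epsilon^{-6}$ | $\epsilon^{-2}$, Cor. 4.7 |

Appendix A compares these results with those for other algorithms.

## 2 Preliminaries

**Markov decision process.** Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\rho)$ with $|\mathcal R|\le R$ and $\gamma\in[0,1)$. Put $h=1/(1-\gamma)$ and $\bar V=2Rh$. Let $V^\circ$ and $Q^\circ=\mathcal R+\gamma\mathcal PV^\circ$ be the optimal value functions over all policies, assumed measurable, and let $J^\circ=\mathbb E_{s\sim\rho}V^\circ(s)$.

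A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has value functions $V^\theta,Q^\theta$, advantage $\mathrm{Adv}^\theta=Q^\theta-V^\theta$ and return $J(\theta)=\mathbb E_{s\sim\rho}V^\theta(s)$. As usual, $\pi_\theta(a|s)$ is positive and $C^2$ in $\theta$, and we may differentiate twice under the integral sign.

Fix any benchmark $J^*$ with $\sup_\theta J(\theta)\le J^*\le J^\circ$, and write
$$f=J^*-J,\qquad \delta_0=f(\theta_0),\qquad \Delta=J^\circ-J^*.$$
Yuan et al. take $J^*=\sup_\theta J$, so that $\Delta$ is the approximation error of the class. Fatkhullin et al. (2023) and Mondal and Aggarwal (2024) take $J^*=J^\circ$, so that $\Delta=0$.

**Policy gradient.** Along a trajectory of $\pi_\theta$, let $X_t=\sum_{k=0}^t\nabla\log\pi_\theta(a_k|s_k)$. The two estimators with horizon $H$ are
$$\text{REINFORCE: }\ X_{H-1}\sum_{t<H}\gamma^t\mathcal R(s_t,a_t),\qquad \text{GPOMDP: }\ \sum_{t<H}\gamma^t\mathcal R(s_t,a_t)X_t .$$
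Both have mean $\nabla J_H(\theta)$, where $J_H$ is the $H$-step return. Vanilla PG is
$$\theta_{t+1}=\theta_t+\eta_tg_t,\tag{1}$$
where $g_t$ averages $m_t$ independent estimates at $\theta_t$. Our upper bounds use $m_t=1$, so $T$ iterations cost $T$ trajectories.

We write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$, and $\mathbb E_t$ for expectation given the history up to $\theta_t$. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides logarithms. In informal comparisons we display only the parameters under discussion.

## 3 Non-convex optimization under gap smoothness

### 3.1 First-order stationary point convergence

**Assumption 3.1 (Gap smoothness at scale $\epsilon>0$).** There is $\Lambda>0$ such that $\nabla^2f(\theta)\preceq\Lambda\,(f(\theta)+\epsilon)I$ for all $\theta$.

**Assumption 3.2 (Estimator).** For some $p\in[1,\infty)$, almost surely,
$$\mathbb E_t\|g_t\|^{2p}\le\sigma^{2p},\qquad \|\mathbb E_tg_t-\nabla J(\theta_t)\|\le b .$$

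An $L$-smooth return satisfies Assumption 3.1 with $\Lambda=L/\epsilon$. When $f$ and $\nabla J_H$ are bounded, the ABC condition gives the moment bound with $p=1$. Our improvements come from showing that $\Lambda$ can be far smaller than $L/\epsilon$.

Under Assumption 3.1, the function $u=\log(f+\epsilon)$ satisfies
$$\|\nabla u\|^2\le\Lambda,\qquad\nabla^2u\preceq\Lambda I\tag{2}$$
by Lemma B.2. The next theorem controls the effect of noise on any such function over the whole run.

**Theorem 3.3.** Run (1) with a constant step size $\eta$ under Assumption 3.2, and let $u$ be a twice differentiable function satisfying (2). Let $\beta\in(0,1)$ and suppose that $z:=\eta\sigma\sqrt{p\beta^{-1/p}\Lambda T}\le1$. There are random variables $\mathcal E_0,\dots,\mathcal E_T$ such that
$$u(\theta_{t+1})-u(\theta_t)\le\eta\langle\nabla u(\theta_t),\nabla J(\theta_t)\rangle+\mathcal E_{t+1}-\mathcal E_t\qquad(t<T)$$
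and, with probability at least $1-\beta$,
$$\max_{k,t\le T}|\mathcal E_t-\mathcal E_k|\le9z+\eta Tb\sqrt\Lambda .$$

**Corollary 3.4.** Suppose that Assumption 3.1 holds at scale $\delta_0>0$ and that Assumption 3.2 holds. Choose $\eta$ so that $z=1/18$, and suppose $\eta Tb\sqrt\Lambda\le1/2$. With probability at least $1-\beta$,
$$\frac1T\sum_{t<T}\|\nabla J(\theta_t)\|^2\le170\,\delta_0\sigma\sqrt{p\beta^{-1/p}\Lambda/T}.$$

Compared with Theorem 3.4 of Yuan et al., the factor $L\delta_0$ in the complexity becomes $\Lambda\delta_0^2$. The exponent $4$ for stationarity does not change. The exponent for global optimality does.

### 3.2 Global optimum convergence under relaxed weak gradient domination

WGD is often imposed at every $\theta\in\mathbb R^d$. For bounded rewards, this leaves nothing to optimize.

**Proposition 3.5.** If $\epsilon'+\|\nabla J(\theta)\|\ge\mu f(\theta)$ for all $\theta\in\mathbb R^d$, with $\mu>0$, then $f(\theta)\le\epsilon'/\mu$ for all $\theta$.

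We therefore make a weaker assumption.

**Assumption 3.6 (WGD on a level set).** There are $\mu>0$, $\epsilon'\ge0$ and $\omega\in(0,1]$ such that
$$\epsilon'+\|\nabla J(\theta)\|\ge\mu f(\theta)\qquad\text{whenever }f(\theta)\le(1+\omega)\delta_0 .$$

Our $\mu$ is the $2\sqrt\mu$ of Yuan et al. They use $\nabla J_H$ in place of $\nabla J$, which changes $\epsilon'$ by at most the truncation error.

**Theorem 3.7.** Suppose that Assumptions 3.1, 3.2 and 3.6 hold, with $6\epsilon'/\mu\le\epsilon\le\delta_0$. Let $\beta\in(0,1)$ and
$$T\ge7\cdot10^6\,\frac{p\beta^{-1/p}\Lambda\sigma^2}{\omega^2\mu^4\epsilon^2},\qquad\eta=\frac{72}{\mu^2\epsilon T},\qquad b\le\frac{\omega\mu^2\epsilon}{864\sqrt\Lambda}.$$
With probability at least $1-\beta$, the iterates $\theta_0,\dots,\theta_T$ stay in the level set of Assumption 3.6, and $J^*-J(\theta_T)\le\epsilon$.

Taking $p=1$ and $\Lambda=L/\epsilon$ recovers the rate $\epsilon^{-3}$ at fixed confidence.

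## 4 Applications

### 4.1 Lipschitz and smooth policies with $p$ moments

**Assumption 4.1 ($p$-LS).** For all $\theta$ and $s$, with $a\sim\pi_\theta(\cdot|s)$,
$$\|\nabla\log\pi_\theta(a|s)\|_{2p}\le G,\qquad\|\nabla^2\log\pi_\theta(a|s)\|_p\le F .$$

The case $p=1$ is the E-LS assumption of Yuan et al. Their LS assumption, in which both bounds hold for every action, is the case $p=\infty$ and implies all the others. Softmax tabular policies satisfy LS with $G^2=2$ and $F=1$.

The Gaussian policy $\mathcal N(\theta^\top\phi(s),\varsigma^2)$ with $\|\phi\|\le\varphi$ does not satisfy LS. It satisfies $p$-LS for every finite $p$, with $G^2=2p\varphi^2/\varsigma^2$ and $F=\varphi^2/\varsigma^2$.

#### 4.1.1 The curvature vanishes with the gap

**Lemma 4.2.** Under Assumption 4.1 with $p<\infty$, let $\ell=2ph(8pG^2+F)$. For all $\theta$,
$$\|\nabla^2J(\theta)\|\le\ell\,\bar V^{1/p}\,(J^\circ-J(\theta))^{1-1/p}.$$
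Consequently, Assumption 3.1 holds at every scale $\epsilon$, with $\Lambda=\ell\,\bar V^{1/p}(\epsilon+\Delta)^{1-1/p}/\epsilon$.

At $p=1$ this is the smoothness constant of Yuan et al., up to a numerical factor.

**Lemma 4.3.** Under Assumption 4.1 with $p<\infty$, Assumption 3.2 holds with
$$\sigma^2=2p\nu,\qquad b=GRh\sqrt{h+H}\,\gamma^H .$$
Here $\nu=G^2R^2h^3$ for GPOMDP and $\nu=HG^2R^2h^2$ for REINFORCE.

#### 4.1.2 Sample complexity analysis for global optimum convergence

**Corollary 4.4.** Suppose that Assumptions 3.6 and 4.1 hold, with $p<\infty$, and let $\epsilon>0$ satisfy $6\epsilon'/\mu\le\epsilon\le\delta_0$. With $H=\widetilde O(h)$ and the step size of Theorem 3.7, vanilla PG achieves $J^*-J(\theta_T)\le\epsilon$ with probability at least $1-\beta$ using
$$T=O\!\left(\frac{p^4\beta^{-1/p}\,h(G^2+F)\,\nu\,\bar V^{1/p}}{\omega^2}\cdot\frac{(\epsilon+\Delta)^{1-1/p}}{\mu^4\epsilon^3}\right)\tag{3}$$
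trajectories. Under LS, or for Gaussian policies with $G^2=F=\varphi^2/\varsigma^2$, it suffices to take
$$T=\widetilde O\!\left(\frac{G^2(G^2+F)R^2}{\omega^2\mu^4(1-\gamma)^4\,\epsilon^2}\Big(1+\frac\Delta\epsilon\Big)\right),\tag{4}$$
with polylogarithmic dependence on $1/\beta$.

Since $f\le\bar V$, taking $\beta=\epsilon/(2\bar V)$ in (4) also gives $J^*-\mathbb EJ(\theta_T)\le2\epsilon$.

The dependence of (3) on $\epsilon$, $\Delta$ and $\mu$ is exact for vanilla PG.

**Theorem 4.5.** There is an absolute constant $c>0$ with the following property. Let $p\in[1,\infty]$, $\epsilon,\mu\in(0,c]$ and $\Delta\in[0,c]$. There exist a one-state MDP with $\gamma=0$, finitely many actions and rewards in $\{0,1\}$, and a policy class, such that:

- Assumption 4.1 holds with $G=F=1$;
- $J^*=\sup_\theta J(\theta)=J^\circ-\Delta$;
- Assumption 3.6 holds with $\theta_0=0$, $\epsilon'=0$ and $\omega=1/2$.

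Run (1) with $H=1$ and any step sizes $\eta_t\ge0$ and batch sizes $m_t\ge1$, possibly chosen adaptively. With probability at least $0.9$, every iterate computed from at most
$$c\,\frac{(\epsilon+\Delta)^{1-1/p}}{\mu^4\epsilon^3}$$
trajectories satisfies $J^*-J(\theta_t)>\epsilon$.

Thus the exponent $3$ of Yuan et al. is sharp under E-LS alone, and also when the best policy in the class is far from optimal. When $\Delta=O(\epsilon)$, the correct exponent is $2+1/p$.

### 4.2 Softmax tabular policy with log barrier regularization

Let $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$ be finite, let $R=1$, and let $\pi_\theta(a|s)\propto e^{\theta_{sa}}$. Assume $\rho_{\min}=\min_s\rho(s)>0$. Vanilla PG is applied to
$$L_\lambda(\theta)=J(\theta)+\frac{\lambda}{SA}\sum_{s,a}\log\pi_\theta(a|s),$$
so $g_t$ is a one-trajectory estimate plus the exact gradient of the barrier. There is no projection, clipping or baseline, and no gradient domination assumption.

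**Theorem 4.6.** Let $\epsilon\in(0,h]$, $\beta\in(0,1)$, and
$$\iota=\log\frac{100SAh^2}{\rho_{\min}\epsilon\beta},\qquad\lambda=\frac{10^{-4}\rho_{\min}\epsilon}{A^2h^3\iota^2}.$$
Start at $\theta_0=0$ and use the constant step size and the values of $T$ and $H$ given in (9). These satisfy
$$T=O\!\left(\frac{S^4A^8h^{14}\iota^{13}}{\rho_{\min}^2\,\epsilon^2}\right),\qquad H=O(h\iota).$$
With probability at least $1-\beta$, $V^\circ(s)-V^{\theta_T}(s)\le2\epsilon$ for every state $s$.

**Corollary 4.7.** Starting from $\theta_0=0$, run epochs $k=0,1,\dots$ with the parameters of Theorem 4.6 for $\epsilon_k=h2^{-k}$ and $\beta_k=\beta2^{-k-1}$. Each epoch continues from the last iterate of the previous one. With probability at least $1-\beta$, simultaneously for all $t\ge1$,
$$J^\circ-J(\theta_t)=\widetilde O\!\left(\frac{S^2A^4h^7}{\rho_{\min}\sqrt t}\right).$$
In particular, the regret after $T$ trajectories is $\widetilde O(\sqrt T)$, and the average regret is at most $\epsilon$ after $\widetilde O(\epsilon^{-2})$ trajectories.

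### 4.3 Fisher-non-degenerate parameterization

Let $\mathcal I(\theta)=\mathbb E[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]$ under the normalized discounted state-action distribution of $\pi_\theta$. Let $v^\circ$ be that distribution for an optimal policy of the MDP. The conditions below are those of Liu et al. (2020) and Ding et al. (2022), restricted to a level set.

**Corollary 4.8.** Suppose LS holds, and take $J^*=J^\circ$ and $\omega\in(0,1]$. Suppose that whenever $f(\theta)\le(1+\omega)\delta_0$, we have $\mathcal I(\theta)\succeq\mu_FI\succ0$ and
$$\mathbb E_{v^\circ}\Big[\big(\mathrm{Adv}^\theta-(1-\gamma)\langle\mathcal I(\theta)^{-1}\nabla J(\theta),\nabla\log\pi_\theta\rangle\big)^2\Big]\le\epsilon_{\rm bias}.$$
For $\epsilon>0$ with $6h\sqrt{\epsilon_{\rm bias}}\le\epsilon\le\delta_0$, vanilla PG achieves $J^\circ-J(\theta_T)\le\epsilon$ with probability at least $1-\beta$ using
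$$T=\widetilde O\!\left(\frac{G^6(G^2+F)R^2}{\omega^2\mu_F^4(1-\gamma)^4\epsilon^2}\right)$$
trajectories.

## 5 Discussion

For Lipschitz and smooth policies that can approach the optimal value, variance reduction is not needed to reach the rate $\epsilon^{-2}$. The gradient noise need not shrink near the optimum, because the curvature that turns noise into lost return does.

Several questions remain open. Theorem 4.5 does not address the dependence on $\gamma$, and it does not apply to estimators with a baseline. The polynomial factors in Theorem 4.6 are larger than in the earlier, slower bounds, and they involve $1/\rho_{\min}$ rather than a distribution mismatch coefficient. Finally, our step sizes depend on the problem constants.

# Appendix

## A Related work

### A.1 Technical contribution and borrowed ideas

Non-uniform smoothness of softmax objectives was exploited by Mei et al. (2021). Conditions of the form of Assumption 3.1, and gradient bounds like Lemma B.2, appear in Vaswani and Babanezhad (2025), Alimisis et al. (2025) and Vaswani et al. (2026). The first and third of these include softmax policy optimization among their examples. To our knowledge, Lemma 4.2 for general MDPs and parameterizations is new, as are the resulting rates for stochastic vanilla PG.

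We also use the following known ideas.

- The performance difference identity is due to Kakade and Langford (2002).
- Masiha et al. (2026, Theorem 2.1) proved that global WGD with $\epsilon'=0$ forces a smooth function to be constant, and they work on level sets for this reason. Proposition 3.5 is the counterpart for $\epsilon'>0$ and bounded returns, by an Ekeland-type argument.
- Our hard instance uses a chain in the style of Carmon et al. (2020), and noise in fresh coordinates as in Drori and Shamir (2020). We add a gate that blocks the chain until the accumulated noise has been removed.
- Step 2 of Appendix E is a noisy version of the statewise monotonicity of exact softmax PG (Agarwal et al., 2021). The doubling schedule follows Zhang et al. (2021).

### A.2 Sample complexity of policy gradient methods

**Global optimum convergence.** Yuan et al. (2022) and Montenegro et al. (2024) give $\widetilde O(\epsilon^{-3})$ for vanilla PG. Fatkhullin et al. (2023) obtain $\widetilde O(h^6\epsilon^{-2})$ trajectories with Hessian-vector products. Mondal and Aggarwal (2024) obtain $O(\epsilon^{-2})$ for the average suboptimality of an accelerated natural gradient method. Cesani et al. (2026) obtain $\widetilde O(\mu^{-3}h^4\epsilon^{-2})$ with variance reduction, and prove an $\Omega(h^2\epsilon^{-2})$ lower bound for all algorithms in their setting. These three upper bounds assume bounded scores.

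*Comparison.* For $\Delta=O(\epsilon)$, bound (4) gives vanilla PG the same dependence on $\epsilon$ and $h$ as the method of Cesani et al. It also covers Gaussian policies, holds with high probability, and needs WGD only on a level set. Their bound is better by a factor $\mu$, does not involve $\Delta$, and allows constraints on $\theta$. Theorem 4.5 shows that no analysis of vanilla PG can remove the first two differences.

**Softmax with a log barrier.** Zhang et al. (2021) prove $\widetilde O(T^{5/6})$ regret. Yuan et al. (2022, Corollaries 4.11 and E.5) prove $\widetilde O(\epsilon^{-6})$ for the average regret and $\widetilde O(\beta^{-2}\epsilon^{-4})$ for reaching an $\epsilon$-optimal iterate. Both works pass through approximate stationarity of $L_\lambda$. Dai et al. (2026) give last-iterate bounds for PPO-Clip with a related regularizer, with constants exponential in $1/\lambda$.

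*Comparison.* Theorem 4.6 and Corollary 4.7 reduce both exponents to $2$, with polynomial dependence on all problem parameters. The proof tracks the state values and the logits directly.

## B Auxiliary lemmas

The first lemma is classical (Pinelis, 1994; Rio, 2009).

**Lemma B.1.** For martingale differences $d_k\in\mathbb R^d$ and $q\ge2$, we have $\|\sum_kd_k\|_q^2\le(q-1)\sum_k\|d_k\|_q^2$.

*Proof.* Let $\mathbb E[Y|X]=0$ and $\|X\|_q>0$, and put $N(t)=\mathbb E\|X+tY\|^q$. Then $N(t)\ge N(0)>0$ and $N'(0)=0$. Hölder's inequality gives $N''\le q(q-1)N^{1-2/q}\|Y\|_q^2$. Since $2/q\le1$,
$$(N^{2/q})''\le\tfrac2qN^{2/q-1}N''\le2(q-1)\|Y\|_q^2 .$$
Hence $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$, which also holds when $X=0$. Induction completes the proof. ∎

**Lemma B.2.** If $f\ge0$ satisfies Assumption 3.1, then $u=\log(f+\epsilon)$ satisfies (2).

*Proof.* Restrict $u$ to a unit-speed line and let $v=u'$. Then $v'+v^2=f''/(f+\epsilon)\le\Lambda$, which gives the Hessian bound.

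Suppose $v(0)<-\sqrt\Lambda$. Then $v$ decreases on $[0,\infty)$, and $v'\le-av^2$ there, with $a=1-\Lambda/v(0)^2>0$. The negative function $1/v$ then has derivative at least $a$ on $[0,\infty)$, which is impossible. Reversing the line excludes $v(0)>\sqrt\Lambda$. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.3

Define
$$M_t=\eta\sum_{k<t}\langle\nabla u(\theta_k),g_k-\mathbb E_kg_k\rangle,\qquad\mathcal E_t=M_t+\frac{\Lambda\eta^2}2\sum_{k<t}\|g_k\|^2+\eta tb\sqrt\Lambda .$$
The one-step inequality follows from Taylor's theorem, (2) and the bias bound.

The increments of the martingale $M$ have $L^{2p}$ norm at most $2\eta\sigma\sqrt\Lambda$. By Lemma B.1, $\|M_T\|_{2p}\le2\eta\sigma\sqrt{2p\Lambda T}$. By Doob's maximal inequality, with probability at least $1-\beta/2$,
$$\max_{t\le T}|M_t|\le(2/\beta)^{1/(2p)}\|M_T\|_{2p}\le4z .$$

Also $\big\|\sum_{k<T}\|g_k\|^2\big\|_p\le T\sigma^2$. By Markov's inequality, with probability at least $1-\beta/2$, the second term of $\mathcal E_T$ is at most $\frac12(2/\beta)^{1/p}\Lambda\eta^2T\sigma^2\le z^2\le z$. The three terms of $\mathcal E_t$ therefore oscillate by at most $8z$, $z$ and $\eta Tb\sqrt\Lambda$. ∎

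The proof uses $J$ only through Assumption 3.2, so it also applies with $L_\lambda$ in place of $J$.

We record the consequence for $u=\log(f+\epsilon)$. Write $w_t=f(\theta_t)+\epsilon$. If $\mathcal E$ oscillates by at most $\kappa$, then for $k\le t\le T$,
$$w_t\le w_k\exp\Big(\kappa-\eta\sum_{j=k}^{t-1}\frac{\|\nabla J(\theta_j)\|^2}{w_j}\Big).\tag{5}$$

### C.2 Proof of Corollary 3.4

With probability at least $1-\beta$, (5) holds with $\kappa=1$ and $\epsilon=\delta_0$. Thus $\delta_0\le w_t\le2e\delta_0$ and $\eta\sum_{t<T}\|\nabla J(\theta_t)\|^2/w_t\le1+\log2$. The average squared gradient is at most $2e(1+\log2)\delta_0/(\eta T)$. Substituting $\eta$ gives the claim. ∎

### C.3 Proof of Proposition 3.5

Fix $\theta$ and $a>0$. Since $0\le f\le\bar V$, the function $\vartheta\mapsto f(\vartheta)-a\|\vartheta-\theta\|^2$ has a maximizer $\vartheta_a$. It satisfies $f(\vartheta_a)\ge f(\theta)$ and $a\|\vartheta_a-\theta\|^2\le\bar V$. Also $\|\nabla f(\vartheta_a)\|=2a\|\vartheta_a-\theta\|\le2\sqrt{a\bar V}$. Hence $\mu f(\theta)\le\epsilon'+2\sqrt{a\bar V}$. Let $a\to0$. ∎

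### C.4 Proof of Theorem 3.7

The parameters give $z\le\omega/36$ and $\eta Tb\sqrt\Lambda\le\omega/12$. So, with probability at least $1-\beta$, (5) holds with $\kappa=\omega/3$. Note that $e^\kappa\le1+\omega/2\le3/2$.

Taking $k=0$ in (5) gives $f(\theta_t)\le\delta_0+\frac\omega2(\delta_0+\epsilon)\le(1+\omega)\delta_0$. Assumption 3.6 therefore applies at every iterate.

If $f(\theta_k)\le\epsilon/3$ for some $k<T$, then $w_T\le\frac32\cdot\frac43\epsilon=2\epsilon$, as required.

Otherwise, $f(\theta_k)>\epsilon/3\ge2\epsilon'/\mu$ for every $k<T$. Hence $\|\nabla J(\theta_k)\|\ge\mu f(\theta_k)/2\ge\mu w_k/8$. Put $D_k=\frac{\eta\mu^2}{64}\sum_{j=k}^{T-1}w_j$. By (5), $w_T\le\frac32w_ke^{-D_k}$, so
$$e^{-D_{k+1}}-e^{-D_k}\ge(D_k-D_{k+1})e^{-D_k}=\frac{\eta\mu^2}{64}w_ke^{-D_k}\ge\frac{\eta\mu^2}{96}w_T .$$
Summing over $k<T$ gives $w_T\le96/(\eta\mu^2T)=4\epsilon/3$. In both cases $f(\theta_T)\le\epsilon$. ∎

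## D Proofs of Section 4.1

Along a trajectory, let $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$. The scores are martingale differences, so Lemma B.1 gives
$$\|X_t\|_{2p}^2\le2p(t+1)G^2.\tag{6}$$

### D.1 Proof of Lemma 4.2

Let $\xi_t=V^\circ(s_t)-Q^\circ(s_t,a_t)\ge0$. Since $Q^\circ=\mathcal R+\gamma\mathcal PV^\circ$, telescoping gives
$$\mathbb E\Big[\sum_{t\ge k}\gamma^t\xi_t\,\Big|\,\mathcal F_k\Big]=\gamma^k\big(V^\circ(s_k)-Q^\theta(s_k,a_k)\big)\le\gamma^k\bar V.\tag{7}$$
In particular, $J^\circ-J(\theta)=\mathbb E\sum_t\gamma^t\xi_t$.

As a function of the trajectory, $\xi_t$ does not depend on $\theta$. Differentiating the density of $(s_0,a_0,\dots,s_t,a_t)$ twice gives
$$-\nabla^2J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\xi_t\Big(X_tX_t^\top+\sum_{k\le t}\nabla^2\log\pi_\theta(a_k|s_k)\Big)\Big].$$
The matrix in parentheses has norm at most
$$Y_t=\max_{k\le t}\|X_k\|^2+\sum_{k\le t}\|\nabla^2\log\pi_\theta(a_k|s_k)\| .$$
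The process $Y_t$ is adapted and nondecreasing. Doob's $L^{2p}$ inequality and (6) give $\|Y_t\|_p\le(t+1)(8pG^2+F)$. In particular, the series above converges uniformly in $\theta$.

Because $\xi_t\ge0$, Hölder's inequality gives
$$\|\nabla^2J(\theta)\|\le(J^\circ-J(\theta))^{1-1/p}\Big(\mathbb E\sum_t\gamma^t\xi_tY_t^p\Big)^{1/p}.$$
Set $Y_{-1}=0$. By Tonelli's theorem and (7),
$$\mathbb E\sum_t\gamma^t\xi_tY_t^p=\sum_k\mathbb E\Big[(Y_k^p-Y_{k-1}^p)\sum_{t\ge k}\gamma^t\xi_t\Big]\le\bar V\sum_k\gamma^k\,\mathbb E[Y_k^p-Y_{k-1}^p]=\bar V(1-\gamma)\sum_k\gamma^k\,\mathbb EY_k^p .$$
With $n=\lceil p\rceil\le2p$, we have $(1-\gamma)\sum_k\gamma^k(k+1)\cdots(k+n)=n!\,h^n\le(nh)^n$. Jensen's inequality then gives $(1-\gamma)\sum_k\gamma^k(k+1)^p\le(2ph)^p$. The last display is therefore at most $\bar V\ell^p$, which proves the Hessian bound.

Finally, $J^\circ-J=f+\Delta\le(\epsilon+\Delta)\frac{f+\epsilon}\epsilon$ and $\frac{f+\epsilon}\epsilon\ge1$. Thus $(J^\circ-J)^{1-1/p}\le(\epsilon+\Delta)^{1-1/p}\frac{f+\epsilon}\epsilon$, which gives $\Lambda$. ∎

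### D.2 Proof of Lemma 4.3

By (6) and Minkowski's inequality, GPOMDP has $L^{2p}$ norm at most $\sqrt{2p}\,GR\sum_t\gamma^t\sqrt{t+1}$. By Jensen's inequality this is at most $\sqrt{2p}\,GRh^{3/2}$. For REINFORCE the bound is $Rh\|X_{H-1}\|_{2p}\le\sqrt{2pH}\,GRh$.

Assumption 4.1 implies its case $p=1$. In that case, Lemma 4.5 of Yuan et al. (2022) states that $\|\nabla J_H-\nabla J\|\le GRh\sqrt{h+H}\,\gamma^H$. ∎

### D.3 Proof of Corollary 4.4

Insert Lemmas 4.2 and 4.3 into Theorem 3.7. Since $\gamma^H\le e^{-H/h}$, the condition on $b$ holds with $H=\widetilde O(h)$. This proves (3).

For (4), take $p=\log(e\bar V/(\beta\epsilon))\ge1$. Then $\beta^{-1/p}(\bar V/(\epsilon+\Delta))^{1/p}\le e$. For Gaussian policies, the growth of $G^2$ with $p$ costs two more logarithmic factors. ∎

### D.4 Proof of Theorem 4.5

In this proof, $C,C',C''\ge1$ denote absolute constants.

**Step 1: a gated chain.** Fix three smooth nondecreasing functions on $\mathbb R$:

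- $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\phi$, with values in $[0,6]$, such that $\phi'$ has compact support and equals $1$ on $[-2,2]$;
- $\chi$, equal to the identity on $(-\infty,7]$ and constant on $[8,\infty)$.

Let $\Theta(v)=\int_0^v\psi$. For $y\in\mathbb R^K$ and $x\in\mathbb R^n$, with $y_0=2$ and $r=\|x\|$, define
$$Z(y)=\sum_{i=1}^K\big[\Theta(-y_i)-\psi(y_{i-1})\phi(y_i)\big]-\Theta(y_K),$$
$$P(y)=\sum_{i=1}^K\psi(y_{i-1})\big(1-\psi(2y_i)\big)\phi(y_i),$$
$$U(y,x)=Z(y)+\psi(r/2)\,\chi(P(y))+\Theta(r).$$
We claim that, uniformly in $K$ and $n$,
$$1\le\|\nabla U\|\le C\sqrt K,\qquad\|\nabla^2U\|\le C,\qquad|\partial_{y_i}U|\le C,\qquad0\le\partial_rU\le C.\tag{8}$$

Both $Z$ and $P$ have bounded partial derivatives, and their Hessians are tridiagonal with bounded entries. Since $P\ge0$ has a bounded Hessian, $\|\nabla P\|^2=O(P)$. Since $\chi'=\chi''=0$ beyond $8$, the function $\chi(P)$ has bounded value, gradient and Hessian. The radial factors vanish for $r\le1$ and have bounded first and second derivatives. This proves the upper bounds, and $\partial_rU\ge0$ is immediate.

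It remains to show $\|\nabla U\|\ge1$. If $r\ge2$, then $\partial_rU\ge\psi(r)=1$. If $r<2$, then $\nabla_yU=\nabla Z$, where
$$-\partial_iZ=\psi(-y_i)+\psi(y_{i-1})\phi'(y_i)+\mathbf 1_{i<K}\,\psi'(y_i)\phi(y_{i+1})+\mathbf 1_{i=K}\,\psi(y_K).$$
All four terms are nonnegative. At the first $i$ with $y_i<2$, the first two terms sum to at least $1$. If there is no such $i$, the last term equals $1$ at $i=K$. This proves (8).

**Step 2: crossing the chain is expensive.** Consider any sequence starting at $0$ with
$$(y^{t+1},x^{t+1})=(y^t,x^t)-\alpha_t\nabla U(y^t,x^t)+(0,\zeta_t),$$
where $\alpha_t\ge0$, $\zeta_t\perp x^t$ and $\|\zeta_t\|^2\ge\alpha_t^2M/m_t$ for some $M>0$. We claim that if $K\ge68C$ and $y_K^T>1$, then $\sum_{t<T}m_t\ge KM/C''$.

Say that $y$ has *frontier* $i$ if $y_j>1$ for $j<i$, $y_i\in[0,1]$, and $y_j=0$ for $j>i$. At such a point only the $i$th term of $P$ can be nonzero. Thus $P\le6$, and
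$$\nabla_yU=(1-a)\nabla Z+a\nabla(Z+P),\qquad a=\psi(r/2)\in[0,1].$$
The function $Z+P$ is $Z$ with $\phi$ replaced by the nonnegative, nondecreasing function $\psi(2\,\cdot)\phi$. The formula for $\partial_iZ$ therefore shows that:

- every $y$-derivative of $U$ is nonpositive;
- those with index $j>i$ vanish;
- the $i$th vanishes if $r\ge4$ and $y_i\le1/2$.

By induction, the iterates have a frontier until $y_K$ first exceeds $1$, and the frontier advances by at most one per step. Each coordinate $y_i$ must go from $0$ to above $1/2$ through steps with frontier $i$ and $r_t<4$. Each such step adds at most $C\alpha_t$ to $y_i$. These sets of steps are disjoint for different $i$, so
$$\sum_{t<T}\min(\alpha_t,1)\,\mathbf 1_{r_t<4}\ge\frac K{2C}.$$

On the other hand, orthogonality and (8) give
$$r_{t+1}^2\ge r_t^2-2C\alpha_tr_t+\alpha_t^2M/m_t .$$
Completing the square yields $r_{t+1}^2\ge r_t^2(1-C^2m_t/M)$ in all cases. When $r_t<4$, it also yields $r_{t+1}^2\ge r_t^2+\alpha_t-(8C+1)^2m_t/(4M)$. Hence $\Phi_t=\min(r_t^2,17)$ satisfies
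$$\Phi_{t+1}\ge\Phi_t+\min(\alpha_t,1)\,\mathbf 1_{r_t<4}-C'm_t/M .$$
Summing gives $K/(2C)\le17+C'\sum_{t<T}m_t/M$, which proves the claim.

**Step 3: the policy class.** For $\theta\in\mathbb R^{K+n}$, put $(y,x)=4\mu K\theta$ and
$$\Psi(\theta)=\frac{U(y,x)-U(0)}K,\qquad f(\theta)=\frac{500\,\epsilon}{1+e^{-\Psi(\theta)}},\qquad q=\Delta+f .$$
For small $c$ we have $q\le1/2$. An action is a triple $(o,j,\varsigma)\in\{0,1\}\times\{1,\dots,n\}\times\{\pm1\}$, and its reward is $o$. Let
$$\pi_\theta(o,j,\varsigma)=q^{1-o}(1-q)^o\cdot\frac{1+\frac\varsigma4\sin\theta_{K+j}}{2n}.$$
Then $J^\circ=1$ and $J=1-\Delta-f$. Sending $y_K\to\infty$ shows that $\inf f=0$. So $J^*=1-\Delta$, and $f=J^*-J$ as in our notation.

*Assumption 3.6.* We have $\delta_0=250\epsilon$, and $\|\nabla\Psi\|\ge4\mu$ by (8). If $f\le\frac32\delta_0$, then
$$\|\nabla f\|=f\Big(1-\frac f{500\epsilon}\Big)\|\nabla\Psi\|\ge\mu f .$$

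*Assumption 4.1.* The logarithm of the second factor of $\pi_\theta$ has gradient norm at most $1/3$ and Hessian norm at most $1/2$.

By (8), $\|\nabla f\|^2=O(\mu^2Kf^2)$ and $\|\nabla^2f\|=O(\mu^2Kf)$. For the logarithm of the first factor, the squared gradient norm and the Hessian norm are therefore $O(\mu^2Kf/q)$ when $o=0$, and $O(\mu^2Kf)$ when $o=1$. Their $L^p$ norms are
$$O\big(\mu^2Kf(\Delta+f)^{1/p-1}\big)=O\big(\mu^2K\epsilon(\Delta+\epsilon)^{1/p-1}\big),$$
because $f(\Delta+f)^{1/p-1}$ is nondecreasing in $f$ and $f\le500\epsilon$. Choose
$$K=\left\lfloor c'\,\frac{(\epsilon+\Delta)^{1-1/p}}{\mu^2\epsilon}\right\rfloor,$$
with an absolute constant $c'$ small enough that both $L^p$ norms are at most $1/4$. Then Assumption 4.1 holds with $G=F=1$. Moreover, $K\ge\lfloor c'/\mu^2\rfloor\ge68C$ for small $c$.

**Step 4: the iterates.** Let $N$ be the trajectory budget in the theorem, and take $n\ge10N^2$. The sampled indices $j$ are independent and uniform whatever the iterates are. With probability at least $0.9$, those within the budget are distinct. We work on this event.

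Since $\nabla_xU$ is parallel to $x$, the coordinate $\theta_{K+j}$ is zero until index $j$ is drawn. A batch of size $m$ containing $k$ actions with reward $1$ therefore gives
$$g=\frac1m\Big(-\frac{k\,\nabla f}{1-q}+\frac14\sum_{i=1}^k\varsigma_i\,\mathbf e_{K+j_i}\Big),$$
where the basis vectors $\mathbf e_{K+j_i}$ are distinct and orthogonal to the current $x$.

In the coordinates $(y,x)$, this is an update of the form in Step 2, with
$$0\le\alpha\le4\mu K\,\frac{\eta k}m\,\frac{4\mu f}{1-q},\qquad\|\zeta\|=4\mu K\,\frac{\eta\sqrt k}{4m}.$$
Thus $\alpha\le16000\,\mu\epsilon\sqrt m\,\|\zeta\|$, and we may take $M=(16000\mu\epsilon)^{-2}$.

For small $c$ we have $N<KM/C''$. By Step 2, every iterate within the budget has $y_K\le1$. At such a point $U\ge-6K$, while $U(0)\le0$. So $\Psi\ge-6$ and $f\ge500\epsilon/(1+e^6)>\epsilon$. ∎

## E Proofs of Section 4.2

### E.1 Proof of Theorem 4.6

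We have $\iota\ge5$ and $B:=\log(3Sh^2/\lambda)\le6\iota$. For use in Corollary 4.7, we allow any initial point with $\sum_a\theta_{sa}=0$ for every $s$ and with all entries at least $-B$.

The run consists of $n$ windows of $W$ steps each, where
$$n=\lfloor17Sh\iota\rfloor,\quad\tau=\frac{7SA^2\iota}\lambda,\quad H=\lceil C_1h\iota\rceil,\quad W=\lceil C_2h^6\iota^5n\tau^2\rceil,\quad\eta=\frac\tau W,\quad T=nW.\tag{9}$$
The absolute constants $C_1$ and $C_2$ are fixed below. Since $n\tau=O(S^2A^4h^4\iota^4/(\rho_{\min}\epsilon))$, $T$ has the stated order.

**Step 1: a good event.** Let $w_s(\theta)=V^\circ(s)-V^\theta(s)+\epsilon$ and $u_s=\log w_s$. Apply Lemma 4.2 with initial state $s$, $\Delta=0$ and $p=\iota$. As $(2h/\epsilon)^{1/\iota}\le e$, Lemma B.2 shows that $u_s$ satisfies (2) with $\Lambda=e\ell=O(h\iota^2)$. The functions $\theta\mapsto-\theta_{sa}$ also satisfy (2), since $\Lambda\ge1$.

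Apply Theorem 3.3, with objective $L_\lambda$, to each of these $S+SA$ functions, with failure probability $\beta/(2SA)$ each. The barrier gradient has norm at most $1$, so Lemma 4.3 gives $\sigma^2=O(C_1h^3\iota^2)$ for either estimator.

Since $hn\tau\sqrt\Lambda=e^{O(\iota)}$, a large $C_1$ ensures $\eta Tb\sqrt\Lambda\le1/(64h)$. Also
$$z^2\le e\iota\,\sigma^2\Lambda\,n\tau^2/W=O\big(C_1/(C_2h^2)\big),$$
so a large $C_2$ ensures $9z\le1/(64h)$. It also ensures $3\eta h^2\le1/4$.

With probability at least $1-\beta$, all the error sequences therefore oscillate by at most $1/(32h)$. The rest of the proof is deterministic on this event.

**Step 2: every state value is almost monotone.** Let $d_s(s')=\sum_t\gamma^t\,\mathbb P_\theta(s_t=s'\mid s_0=s)$ and $d_\rho=\sum_s\rho(s)d_s$. Each has total mass $h$, and $d_\rho(s')\ge\rho_{\min}$. Put $q_s=(\pi_\theta(a|s)\mathrm{Adv}^\theta(s,a))_a$. The policy gradient theorem for softmax policies gives
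$$\nabla_{\theta_{s'}}V^\theta(s)=d_s(s')\,q_{s'},\qquad\nabla_{\theta_s}L_\lambda=d_\rho(s)\,q_s+\frac\lambda S\Big(\frac{\mathbf 1}A-\pi_\theta(\cdot|s)\Big).\tag{10}$$
Since $\|\mathbf 1/A-\pi_\theta(\cdot|s)\|\le1$,
$$\langle\nabla V^\theta(s),\nabla L_\lambda\rangle\ge\sum_{s'}d_s(s')\Big(\rho_{\min}\|q_{s'}\|^2-\frac\lambda S\|q_{s'}\|\Big)\ge-\frac{h\lambda^2}{4\rho_{\min}S^2}.$$
Hence $\langle\nabla u_s,\nabla L_\lambda\rangle\le\upsilon:=h\lambda^2/(4\rho_{\min}S^2\epsilon)$. By the choice of $\lambda$,
$$\eta T\upsilon=n\tau\upsilon\le\frac{30A^2h^2\iota^2\lambda}{\rho_{\min}\epsilon}\le\frac1{32h}.$$

Let $\mathcal E_{s,t}$ be the error sequence of $u_s$, and put $\tilde u_{s,t}=u_s(\theta_t)-\mathcal E_{s,t}-\eta t\upsilon$. This sequence is nonincreasing in $t$. Over any interval, its increment differs from that of $u_s(\theta_t)$ by at most $\kappa:=1/(16h)$. In particular,
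$$w_s(\theta_t)\le e^\kappa w_s(\theta_k)\le\Big(1+\frac1{8h}\Big)w_s(\theta_k)\qquad(k\le t\le T).\tag{11}$$

**Step 3: the logits stay bounded.** Every update preserves $\sum_a\theta_{sa}=0$. By the AM–GM inequality, $\pi_\theta(a|s)\le e^{\theta_{sa}}/A$. Since $|\mathrm{Adv}^\theta|\le2h$, (10) gives
$$\partial_{sa}L_\lambda\ge\frac\lambda{SA}-3h^2\pi_\theta(a|s).$$
This is always at least $-3h^2$, and it is nonnegative when $\theta_{sa}\le-B$.

If $\theta_{t,sa}<-B$, sum the one-step inequality for $-\theta_{sa}$ from the last earlier time at which this coordinate was at least $-B$. Only the first of these steps can have negative drift. So, for all $t\le T$,
$$\theta_{t,sa}\ge-B-3\eta h^2-\tfrac1{32}\ge-B-\tfrac12 .\tag{12}$$
As the rows sum to zero, each logit stays in an interval of length $A(B+\frac12)$.

**Step 4: each suboptimal window makes progress.** Suppose a window starts at time $k$ with $\Phi:=\max_s(V^\circ(s)-V^{\theta_k}(s))>\epsilon$. We claim that for some state $s$ and some $t\in[k,k+W]$,
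$$w_s(\theta_t)\le\Big(1-\frac1{8h}\Big)w_s(\theta_k).\tag{13}$$

Suppose not. By (11) and $w_s(\theta_k)\le2\Phi$, we have $\|V^{\theta_t}-V^{\theta_k}\|_\infty\le\Phi/(4h)$ throughout the window. Every advantage then stays within $\Phi/(2h)$ of its value at time $k$.

The performance difference identity $V^\circ(s)-V^\theta(s)=\mathbb E_{\pi^\circ}[\sum_t\gamma^t\mathrm{Adv}^\theta(s_t,a_t)\mid s_0=s]$, for an optimal policy $\pi^\circ$, gives a pair $(s,a)$ with $\mathrm{Adv}^{\theta_k}(s,a)\ge\Phi/h$. This advantage exceeds $\epsilon/(2h)$ throughout the window. By (10),
$$\partial_{sa}L_\lambda(\theta_t)\ge\frac\lambda{SA}+\pi_{\theta_t}(a|s)\Big(\frac{\rho_{\min}\epsilon}{2h}-\frac\lambda S\Big)\ge\frac\lambda{SA}.$$
Over the window, $\theta_{sa}$ therefore increases by at least
$$\frac{\tau\lambda}{SA}-\frac1{32}=7A\iota-\frac1{32}>A\Big(B+\frac12\Big).$$
This contradicts Step 3 and proves (13).

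**Step 5: counting windows.** In each window covered by Step 4, some $\tilde u_s$ decreases by at least $\frac1{8h}-\kappa=\kappa$, and none increases. Over the whole run, each $\tilde u_s$ decreases by at most $\log\frac{2h+\epsilon}\epsilon+\kappa\le\iota$. There are thus at most $S\iota/\kappa=16Sh\iota<n$ such windows.

Some window must therefore start with $\Phi\le\epsilon$. By (11), $w_s(\theta_T)\le\frac98\cdot2\epsilon$ for every $s$, which proves the theorem. ∎

### E.2 Proof of Corollary 4.7

We have $\lambda_{k+1}\le\lambda_k/2$, so $B_{k+1}\ge B_k+\log2>B_k+\frac12$. By (12), the last iterate of a successful epoch is an admissible initial point for the next one. All epochs thus succeed with probability at least $1-\sum_k\beta_k=1-\beta$.

Epoch $k\ge1$ starts with every state gap at most $2\epsilon_{k-1}=4\epsilon_k$. By (11), all gaps during that epoch are at most $5\epsilon_k$. The same bound holds in epoch $0$, since gaps never exceed $2h$.

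Let $\Gamma=S^4A^8h^{14}/\rho_{\min}^2$. If iteration $t$ lies in epoch $k$, then $t\le\sum_{j\le k}T_j=O(\Gamma\iota_k^{13}/\epsilon_k^2)$. Also $T_j\ge\lambda_j^{-2}\ge4^j$, so $k=O(1+\log t)$ and $\iota_k$ is logarithmic. Hence $J^\circ-J(\theta_t)\le5\epsilon_k=\widetilde O(\sqrt{\Gamma/t})$. Summing over $t$ gives the regret bound. ∎

## F Proof of Section 4.3

We follow the argument of Ding et al. (2022). On the level set, the performance difference identity, the Cauchy–Schwarz inequality and LS give
$$J^\circ-J(\theta)=h\,\mathbb E_{v^\circ}\mathrm{Adv}^\theta\le h\sqrt{\epsilon_{\rm bias}}+G\,\|\mathcal I(\theta)^{-1}\nabla J(\theta)\|\le h\sqrt{\epsilon_{\rm bias}}+\frac G{\mu_F}\|\nabla J(\theta)\| .$$
Thus Assumption 3.6 holds with $\mu=\mu_F/G$ and $\epsilon'/\mu=h\sqrt{\epsilon_{\rm bias}}$. Corollary 4.8 follows from (4) with $\Delta=0$. ∎
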